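# Equivariance Implies Convolution: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Trivedi used noncommutative Fourier analysis to show that a feed-forward network is equivariant to a compact group exactly when it is convolutional. We prove this in two short steps: average each layer over the group, then take its response to a bump function as the filter. The proof uses only integration against Haar measure. It needs no representation theory, no kernel theorem and no Riesz representation theorem. It covers all compact groups, all quotient spaces and any number of channels, with continuous or $L^p$ activations. It also handles the nonlinearities, where the original argument has a gap. Small counterexamples show why the statement needs the qualifications we give it.

## 1. Introduction

A convolutional layer responds to a shifted image with a shifted output. The same holds on any compact group $G$, where convolution takes the form

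$$(f*\chi)(u)=\int_G \chi(v)\,f(uv^{-1})\,dv. \tag{1}$$

The main theorem of Kondor and Trivedi (2018) says that there is no other way to obtain this behavior. Informally, it reads as follows.

**Theorem 1 (informal).** *A feed-forward network whose layers are indexed by quotient spaces of a compact group is equivariant if and only if its layers are computed by convolutions.*

The original proof of necessity uses isotypic decompositions, two forms of Schur's lemma, six further lemmas and Fourier inversion. Shorter arguments have since been given for a single linear map. Cohen et al. (2019) and Bekkers (2020) start from a two-argument integral kernel, which a bounded map need not have. Aronsson (2021) uses reproducing kernel Hilbert spaces to decide when an equivariant map is a convolution with a function. The shortest complete argument we know for infinite groups is that of Kundu and Kondor (2025, Theorem 1), who evaluate the output at the identity and obtain the filter from the Riesz–Markov theorem. Their argument requires continuous functions, and its conclusion fails on $L^2$, the natural setting of the Fourier proof (Section 6.2). All of these arguments assume that the linear map is equivariant, whereas the theorem assumes this only of the activations.

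Our proof starts from the activations and constructs the filter directly, with no appeal to a theorem that represents operators or functionals.

1. Averaging a layer's linear map over $G$ leaves the activations unchanged and produces a map $\psi$ that commutes with translations.
2. Such a map satisfies $\psi(f*\eta)=f*\psi(\eta)$. Its filter is therefore its response to a narrow bump $\eta$.

Both ideas have a history. The first is the idea behind the group invariance theorem of Minsky and Papert (1969) for a threshold unit and a finite group, and the averaging operator itself is standard (see Elesedy and Zaidi, 2021). The second is the impulse response argument, used on $L^1(G)$ by Wendel (1952); see also Brainerd and Edwards (1966). Our contribution is to show that together they prove the entire theorem. For one linear map over a finite group, the proof reduces to the folklore argument, and we claim no improvement in that case.

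Read word for word, the original statement is false, for three reasons. Weights that never affect an activation are unconstrained. Some nonlinearities hide asymmetric weights. Finally, for infinite groups the filter may be a generalized function. Section 5 gives the precise statement, along with a corollary that recovers the literal conclusion in the layerwise setting of the original proof. The counterexamples are in Section 6.

Two other works are related. Ravanbakhsh et al. (2017) treat finite groups with strictly monotone nonlinearities. Shahverdi et al. (2026) use identifiability to pass from end-to-end equivariance to layerwise equivariance, and our "determined" layers are a simple form of that hypothesis.

## 2. Notation

Throughout, $G$ is a compact Hausdorff group with identity $e$. Integrals are taken against its Haar probability measure, which is invariant under translations and inversion and is positive on nonempty open sets. The letters $V,W$ denote finite-dimensional real or complex normed spaces.

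Fix one class of functions: the continuous functions with the supremum norm, or $L^p$ for some $1\le p<\infty$. In the latter case, identities hold almost everywhere. Let $L_V(G)$ be the Banach space of $V$-valued functions of this class, and put

$$(T_gf)(u)=f(g^{-1}u),\qquad (R_vf)(u)=f(uv^{-1}).$$

For a subgroup $H$, let $L_V(G/H)$ be the closed subspace fixed by every $R_h$ with $h\in H$. Each $T_g$ preserves it. Likewise, a function on $H\backslash G/K$ is a function on $G$ fixed by every $T_h$ and $R_k$ with $h\in H$ and $k\in K$.

We use two basic facts (Folland, 2016, Chapter 2 and Appendix 4).

- The translations are isometries, and $T_gf$ and $R_gf$ depend continuously on $g$.
- A continuous map $Z$ from $G$ to a Banach space can be integrated against any integrable scalar function. The integral obeys the triangle inequality and commutes with bounded linear maps. The mean $\int Z(g)\,dg$ is a limit of convex combinations of values of $Z$.

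## 3. Equivariant networks

**Definition 1.** A *network* $\mathcal N$ with index sets $G/H_0,\dots,G/H_L$ consists of bounded linear maps

$$\phi_\ell\colon L_{V_{\ell-1}}(G/H_{\ell-1})\to L_{V_\ell}(G/H_\ell)$$

and nonlinearities $\sigma_\ell\colon V_\ell\to V_\ell$ that, applied pointwise, preserve the chosen class of functions. An input $f_0$ produces the *activations* $f_\ell=\sigma_\ell(\phi_\ell f_{\ell-1})$. The network is *equivariant* if, for all $f_0$ and $g$, the input $T_gf_0$ produces the activations $T_gf_\ell$.

For finite $G$, this allows all functions, all linear maps and all nonlinearities. For infinite $G$, the original paper leaves the function spaces unspecified. Note that a pointwise nonlinearity commutes with every $T_g$.

Equivariance is a property of the activations, so it can constrain the weights only through them. We say that a bounded linear map $\psi$ *reproduces* layer $\ell$ if

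$$\sigma_\ell(\psi f_{\ell-1})=f_\ell\qquad\text{for every input } f_0.$$

If each $\phi_\ell$ is replaced by such a map, then by induction no activation changes. We call the resulting network *equivalent* to $\mathcal N$.

The original paper asks for "appropriate" nonlinearities, such as ReLU. Either of the following conditions will serve.

**Definition 2.** Layer $\ell$ is *convex* if the level sets of $\sigma_\ell$ are convex, and also closed when $G$ is infinite. It is *determined* if $\phi_\ell$ is the only map that reproduces it.

Every injective nonlinearity gives a convex layer. So does every continuous monotone function applied to each real coordinate, since its level sets are products of closed intervals. This includes ReLU, leaky ReLU and the sigmoids.

## 4. Convolution on quotient spaces

### 4.1 Filters

An *ordinary filter* is an integrable function $\chi\colon H\backslash G/K\to\operatorname{Hom}(V,W)$. It acts on $f\in L_V(G/H)$ by (1). Substituting $g=uv^{-1}$ gives $(f*\chi)(u)=\int\chi(g^{-1}u)f(g)\,dg$, so $f*\chi$ is a function on $G/K$.

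The two formulas express $f*\chi$ as a superposition of translates of either factor:

$$f*\chi=\int\chi(v)\,R_vf\,dv, \tag{2}$$

$$f*\chi=\int T_g\big(\chi\,f(g)\big)\,dg. \tag{3}$$

Here $\chi a$ denotes the function $u\mapsto\chi(u)a$, for $a\in V$. We use (3) only when $\chi$ belongs to the chosen class, so that both integrals exist in $L_W(G)$. For continuous $f$ and $\chi$, the identities are checked by evaluating at $u$. They extend by density, because each expression has $L^1$ norm at most $\|f\|_1\|\chi\|_1$.

For infinite groups we must also admit filters such as the Dirac delta. In the manner of Lighthill (1958), we describe these as limits of ordinary functions.

**Definition 3.** A *generalized filter* is a net $\chi=(\chi_\alpha)$ of ordinary filters such that $f*\chi:=\lim_\alpha f*\chi_\alpha$ exists in norm for every $f\in L_V(G/H)$.

### 4.2 Relationship to measures and Fourier analysis

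Definition 3 recovers the filters used in the earlier proofs. The following proposition is proved in Appendix A and plays no part in the proof of the theorem. We state it for one complex channel; for several channels it applies entry by entry.

**Proposition 1.** *Let $\chi$ be a generalized filter for which $\phi f=f*\chi$ is bounded.*

*(a) For each continuous finite-dimensional unitary representation $\rho$, write $\hat f(\rho)=\int f(u)\rho(u)\,du$. Then $\hat\chi_\alpha(\rho)$ converges to a matrix $B_\rho$, and $\widehat{\phi f}(\rho)=\hat f(\rho)B_\rho$.*

*(b) In the continuous class, there is a complex measure $\nu$ on $G$, left $H$-invariant and right $K$-invariant, with $(\phi f)(u)=\int f(uv^{-1})\,d\nu(v)$.*

The matrices $B_\rho$ are the ones whose inverse Fourier transform Kondor and Trivedi take as the filter.

## 5. Main result: equivariance is equivalent to convolution

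**Definition 4.** A network is a *$G$-CNN* if each of its linear maps has the form $\phi_\ell f=f*\chi_\ell$, where $\chi_\ell$ is a generalized filter on $H_{\ell-1}\backslash G/H_\ell$.

> **Theorem 1.** *Let $G$ be a compact group, and let $\mathcal N$ be a network with index sets $G/H_0,\dots,G/H_L$ in which each layer is convex or determined. Then $\mathcal N$ is equivariant if and only if it is equivalent to a $G$-CNN. In that case, the map $\phi_\ell$ of each determined layer is itself a convolution. If $G$ is finite, the filters can be taken to be ordinary.*

**Proof of Theorem 1 (forward direction).** By (1), convolution with an ordinary filter commutes with each $T_g$. Hence so do limits of such convolutions, and so do their compositions with pointwise nonlinearities. Thus every $G$-CNN is equivariant, as is every network with the same activations. ∎

The reverse direction needs one lemma.

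**Lemma 1.** *A bounded linear map $\psi\colon L_V(G/H)\to L_W(G/K)$ that commutes with every $T_g$ is convolution with a generalized filter. If $G$ is finite, the filter can be taken to be ordinary.*

**Proof.** Given a continuous scalar function $\eta$ on $H\backslash G/H$, define $\chi$ by $\chi a=\psi(\eta a)$ for $a\in V$. Then $\chi$ is right $K$-invariant, because its columns are outputs of $\psi$. It is left $H$-invariant, because $\eta$ is and $\psi$ commutes with $T_h$. So $\chi$ is an ordinary filter, and (3) gives

$$\psi(f*\eta)=\int\psi\,T_g\big(\eta f(g)\big)\,dg=\int T_g\big(\chi f(g)\big)\,dg=f*\chi. \tag{4}$$

If $G$ is finite, let $\eta$ be the indicator of $H$, scaled to have integral $1$. Then $f*\eta=f$ and we are done.

In general, take $\varepsilon>0$ and a finite nonempty set $F\subset L_V(G/H)$, and put

$$\omega(v)=\max_{f\in F}\|R_vf-f\|.$$

This function is continuous and vanishes at $e$. It is a function on $H\backslash G/H$, since $R_{hvh'}f-f=R_{h'}(R_vf-f)$ for $h,h'\in H$. Let $\eta$ be $\max(0,\varepsilon-\omega)$, scaled to have integral $1$. By (2),

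$$\|f*\eta-f\|\le\int\eta(v)\,\omega(v)\,dv\le\varepsilon\qquad(f\in F).$$

As $F$ grows and $\varepsilon\to0$, equation (4) therefore gives $f*\chi\to\psi f$ for every $f$. ∎

**Proof of Theorem 1 (reverse direction).** Fix a layer and drop its index from $\phi_\ell$ and $\sigma_\ell$. If $f$ is an activation of the preceding layer, equivariance gives $\sigma(\phi T_gf)=T_g\sigma(\phi f)$, that is,

$$\sigma(T_g^{-1}\phi T_gf)=\sigma(\phi f). \tag{5}$$

So every map $T_g^{-1}\phi T_g$ reproduces the layer. Define their mean on the whole domain of $\phi$ by

$$\psi f=\int T_g^{-1}\phi T_gf\,dg. \tag{6}$$

We claim that $\psi$ also reproduces the layer. If the layer is determined, all the maps $T_g^{-1}\phi T_g$ equal $\phi$, so $\psi=\phi$. If the layer is convex, then for each activation $f$ the set $S=\{z:\sigma(z)=\sigma(\phi f)\}$ is convex. For infinite $G$ it is also closed, because a norm convergent sequence has a subsequence converging pointwise (almost everywhere in $L^p$). By (5), the integrand of (6) lies in $S$, and hence so does $\psi f$. This proves the claim.

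Finally, $\|\psi\|\le\|\phi\|$, and substituting $g\mapsto gt^{-1}$ in the integral for $\psi T_tf$ shows that $\psi T_t=T_t\psi$ for all $t\in G$. By Lemma 1, $\psi$ is a convolution. Replacing each $\phi_\ell$ by its mean gives an equivalent $G$-CNN. ∎

The original proof starts from the stronger assumption that each map $\sigma_\ell\circ\phi_\ell$ is equivariant on its whole domain. In that setting the weights need not be changed, and the usual nonmonotone nonlinearities are covered too.

**Corollary 1.** *Suppose that $a\mapsto(\sigma_\ell(a),\sigma_\ell(-a))$ is injective for each $\ell$. Then every map $\sigma_\ell\circ\phi_\ell$ commutes with every $T_g$ if and only if $\mathcal N$ itself is a $G$-CNN.*

**Proof.** Regard each layer as a network of depth one. If $\psi$ reproduces it, the inputs $\pm f$ give $\sigma_\ell(\pm\psi f)=\sigma_\ell(\pm\phi_\ell f)$, so $\psi=\phi_\ell$. The layer is therefore determined, and Theorem 1 applies. ∎

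The hypothesis holds for every injective nonlinearity. It also holds for ReLU, GELU and SiLU, which satisfy $\sigma(a)-\sigma(-a)=a$.

## 6. Examples and counterexamples

### 6.1 Networks given by weights

Suppose that $(\phi f)(u)=\int w(u,y)f(y)\,dy$, with $w$ continuous on $G/K\times G/H$. For finite $G$, every linear map has this form. The map $T_g^{-1}\phi T_g$ has weights $w(gu,gy)$. Its mean (6) therefore has weights $\chi(y^{-1}u)$, where

$$\chi(v)=\int w(gv,g)\,dg.$$

In this case the filter is an ordinary function, namely the mean weight over pairs of neurons in a given relative position. On the sphere, these are the pairs of points at a given angle. For permutations acting on subsets of fixed sizes, they are the pairs of subsets whose intersection has a given size.

### 6.2 Rotations of the circle

Let $G$ be the circle, and consider one ReLU layer from $G$ to $G$ with $\phi$ the identity. This network is equivariant, and its layer is determined. For any integrable $\chi$, the Riemann–Lebesgue lemma gives $\cos(n\,\cdot)*\chi\to0$, so $\phi$ has no ordinary filter. Kundu and Kondor (2025) also note this exception.

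On $L^2$, measures do not suffice either. The Hilbert transform is bounded and commutes with rotations. It sends the bounded function $\sum_{n\ge1}\sin(n\theta)/n$ to the unbounded function $\log|2\sin(\theta/2)|$, which no convolution with a finite measure can do. Lemma 1 covers both examples.

### 6.3 Networks on two points

Let $G=\mathbb Z_2$, and write real functions on $G$ as pairs $(s,t)$. Consider the ReLU network with

$$\phi_1(s,t)=(s+t,\,s+t),\qquad \phi_2(s,t)=(s,s).$$

Both activations are constant functions that depend only on the sum of the inputs, so the network is equivariant. Yet $\phi_2$ does not commute with the swap, so it is not a convolution. Thus "is equivalent to" cannot be replaced by "is" in Theorem 1.

Next, the layer $(s,t)\mapsto|s-t|$ from $G$ to the point $G/G$ is equivariant. Every convolution between these spaces depends only on $s+t$, so none reproduces it. Some condition on the nonlinearity is therefore needed. Among continuous nonlinearities, convexity of the level sets is exactly the right condition, as Appendix B shows.

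**Proposition 2.** *If $\sigma\colon V\to V$ is continuous and has a nonconvex level set, then some equivariant network over $\mathbb Z_2$, with a convex first layer and with $\sigma_2=\sigma$, is equivalent to no $G$-CNN.*

## 7. Conclusions

The necessity of convolution rests on two facts about integrals. A mean stays inside a closed convex set, which deals with the nonlinearity. An integral commutes with a bounded linear map, which produces the filter. Representation theory remains useful for parametrizing and computing convolutions, but it is not needed to show that equivariance forces them.

## References

Aronsson, J. Homogeneous vector bundles and $G$-equivariant convolutional neural networks. arXiv:2105.05400, 2021.

Bekkers, E. J. B-spline CNNs on Lie groups. *ICLR*, 2020.

Brainerd, B. and Edwards, R. E. Linear operators which commute with translations. Part I: Representation theorems. *J. Austral. Math. Soc.* 6, 1966.

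Cohen, T. S., Geiger, M. and Weiler, M. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.

Elesedy, B. and Zaidi, S. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

Folland, G. B. *A Course in Abstract Harmonic Analysis*, 2nd edition. CRC Press, 2016.

Kondor, R. and Trivedi, S. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.

Kundu, S. and Kondor, R. A geometric approach to steerable convolutions. arXiv:2510.18813, 2025.

Lighthill, M. J. *Introduction to Fourier Analysis and Generalised Functions*. Cambridge University Press, 1958.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Ravanbakhsh, S., Schneider, J. and Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.

Shahverdi, V., Marchetti, G. L., Bökman, G. and Kohn, K. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

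Wendel, J. G. Left centralizers and isomorphisms of group algebras. *Pacific J. Math.* 2:251–261, 1952.

## Appendix

### A. Proof of Proposition 1

**Part (a).** Let $P$ be the orthogonal projection onto the vectors fixed by $\rho(H)$. The entries of $M(u)=P\rho(u^{-1})$ are continuous functions on $G/H$. Left $H$-invariance of $\chi_\alpha$ gives $P\hat\chi_\alpha(\rho)=\hat\chi_\alpha(\rho)$, so convolving entry by entry yields

$$(M*\chi_\alpha)(u)=\hat\chi_\alpha(\rho)\,\rho(u^{-1}).$$

The left side converges in norm. Multiplying on the right by $\rho(u)$ and integrating shows that $\hat\chi_\alpha(\rho)$ converges to some $B_\rho$.

By (1) and the identity $\rho(u)=\rho(uv^{-1})\rho(v)$, we have $\widehat{f*\chi_\alpha}(\rho)=\hat f(\rho)\hat\chi_\alpha(\rho)$. Passing to the limit proves the claim.

**Part (b).** Since translations are continuous, replacing $H$ by its closure changes neither the function spaces nor the filters. So assume $H$ is closed. For continuous $\theta\colon G\to\mathbb C$, put $\theta^\flat(u)=\int_H\theta(hu^{-1})\,dh$, using the Haar probability measure of $H$. This is a continuous function on $G/H$. By left $H$-invariance of $\chi_\alpha$,

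$$\int\theta(v)\chi_\alpha(v)\,dv=(\theta^\flat*\chi_\alpha)(e)\longrightarrow(\phi\,\theta^\flat)(e).$$

The limit is linear in $\theta$ and is bounded by $\|\phi\|\,\|\theta\|_\infty$. By the Riesz–Markov theorem, every bounded linear functional on $C(G)$ is integration against a unique regular complex Borel measure. The resulting measure $\nu$ inherits the invariances of the $\chi_\alpha$. Taking $\theta(v)=f(uv^{-1})$ gives the stated formula. ∎

### B. Proof of Proposition 2

The level sets of $\sigma$ are closed, and a closed set containing the midpoint of any two of its points is convex. Hence there are $a,b\in V$ with

$$\sigma(a)=\sigma(b)\ne\sigma\big(\tfrac{a+b}{2}\big).$$

Take $G=\mathbb Z_2$, index sets $G$, $G$ and $G/G$, and

$$\phi_1(s,t)=(s-t,\,t-s),\qquad \sigma_1(x)=\tfrac12(1+\operatorname{sgn}\operatorname{Re}x),\qquad \phi_2(s,t)=sa+tb.$$

The first layer is convex and equivariant. Its activations are exactly $(1,0)$, $(0,1)$ and $(\tfrac12,\tfrac12)$, and the corresponding outputs are $\sigma(a)$, $\sigma(b)$ and $\sigma(\frac{a+b}{2})$. Swapping the input exchanges the first two activations and fixes the third. It therefore leaves the output unchanged, so the network is equivariant.

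A convolution from $G$ to $G/G$ depends only on $s+t$, which equals $1$ on all three activations. The three outputs are not all equal, so no convolution reproduces the second layer. ∎
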